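\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tO}{\widetilde O}
\newcommand{\LD}{L_{\mathcal D}}
\newcommand{\cU}{\mathcal U}
\newcommand{\Tm}{T_{\mathrm{mem}}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Benign Overfitting in Deep ReLU Networks for Arbitrary Signals:\\ Interpolation Is as Good as Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

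\begin{document}
\maketitle

\begin{abstract}
Proofs of benign overfitting for networks that learn features usually follow each neuron of a two-layer model on one specific distribution. We show that this tracking can be avoided. We train all layers of a ReLU convolutional network of any fixed depth by gradient flow on the square loss. Each input has a Gaussian noise patch and a signal patch, and the joint law of the bounded signal and label is arbitrary. Under explicit conditions on width and initialization, the network interpolates, and its test loss is asymptotically no larger than that of any iterate stopped before memorization begins. This holds when the dimension $d$ exceeds the sample size $n$, and also when $n$ is polynomially larger than $d$. The response to the signal need not be close to its linearization. We deduce that interpolating networks of depth at least three are Bayes optimal for every fixed distribution of labeled signals on a sphere. For orthogonal signal patterns we obtain Bayes optimality with feature learning at every depth. The proof identifies a quantity that decreases along training and bounds the test loss with leading constant one.
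\end{abstract}

\section{Introduction}

A neural network can fit every noisy training label and still predict almost optimally. For linear regression this \emph{benign overfitting} has a general explanation \citep{bartlett2020}: the predictor splits into a simple part, which generalizes, and a spiky part, which absorbs the noise. \citet{bmr2021} conjectured that trained deep networks behave in the same way.

Outside the neural tangent kernel (NTK) regime, the evidence comes from case studies. \citet{frei2022} and \citet{cao2022} treated two-layer networks with smooth activations. \citet{kou2023} treated two-layer ReLU convolutional neural networks (CNNs) with two opposite signal vectors, and left deep networks and other data models open. These proofs describe how the signal is learned at every step of training. That approach is hard to extend, because feature learning in deep networks is poorly understood even without noise. We therefore ask:
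\begin{center}
\emph{If a deep ReLU network has learned something, by whatever mechanism,\\ does it keep what it learned when it goes on to interpolate the noise?}
\end{center}
We answer yes in the signal-noise model, for every law of the signal and the label.

\subsection{Problem Setup}

\begin{definition}\label{def:data}
Let $V\subset\R^d$ be a subspace of dimension $k\ge1$, unknown to the learner. A data point $(x,y)\sim\mathcal D$ is generated as follows.
\begin{enumerate}
\item The signal and label $(z,y)$ follow an arbitrary law with $z\in V$, $|z|\le\mu$ and $|y|\le1$.
\item The noise $\xi\sim\mathcal N(0,\sigma_p^2I_d)$ is independent of $(z,y)$.
\item The input $x=(x^{(1)},x^{(2)})$ consists of $z$ and $\xi$ in random order.
\end{enumerate}
\end{definition}

The model of \citet{kou2023} is the case of two opposite signals with flipped labels. Definition~\ref{def:data} also allows XOR patterns, nonlinear regression, signal-dependent label noise, and targets that the network cannot represent. For a network $f_\theta$ and $n$ independent samples, write
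\[
L_S(\theta)=\frac1n\sum_{i=1}^n(y_i-f_\theta(x_i))^2,\qquad \LD(\theta)=\E(y-f_\theta(x))^2,
\]
and define
\[
\SNR=\frac{\mu}{\sigma_p\sqrt d},\qquad H=n\cdot\SNR^2,\qquad \Tm=\frac{n}{\sigma_p^2d}.
\]
Noise is memorized on the time scale $\Tm$. The response to the signal evolves on the scale $\mu^{-2}=\Tm/H$.

\subsection{Main Contributions}

\begin{theorem}[Informal]
Train a ReLU CNN of any fixed depth by gradient flow. Suppose that $n\ll d$ or $d\ll n\ll d^{13/12}$, and that the width and scales lie in a suitable range. With high probability:
\begin{enumerate}
\item The flow converges to a parameter $\theta_\infty$ with $L_S(\theta_\infty)=0$.
\item For every stopping time $T=o(\Tm)$, we have $\LD(\theta_\infty)\le\LD(\theta_T)+o(1)$.
\item If $H\to0$, the test loss is asymptotically no better than that of a constant. If $H$ is large, $\theta_\infty$ is asymptotically Bayes optimal in the two settings below.
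\end{enumerate}
\end{theorem}

\begin{itemize}
\item Part 2 reduces benign overfitting to the success of early stopping. It assumes nothing about how the signal is learned.
\item At depth at least three, with a large enough initial response to the signal, the interpolating network is consistent for \emph{every} fixed law of labeled signals on a sphere. This includes sample sizes $n\gg d$, where the noise patches are far from linearly independent.
\item At every depth, with a vanishing initial response to the signal, it is consistent for orthogonal and opposite signal patterns with arbitrary labels. This covers XOR data and every flipping rate below $1/2$. Here the signal response grows by an unbounded factor.
\end{itemize}
Parts 1 and 2 extend to fully connected networks when $n\ll d$. We also prove a version for networks with a linear skip connection, in which every layer may change by an unbounded factor.

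\section{Related Work}

\noindent\textbf{Benign overfitting of linear and kernel models.}
\citet{bartlett2020} characterized the phenomenon for least squares, and \citet{barzilai2026} treated general norms. For Gaussian linear models, \citet{koehler2021} and \citet{zhou2021} bounded the root test loss by the root training loss plus a norm term with a sharp constant. Proposition~\ref{prop:two}(ii) is a nonlinear analogue. \citet{montanari2022} and \citet{park2024} allow general targets for two-layer networks in the NTK regime. \citet{zhu2023} studied deep ReLU networks under lazy training.

\medskip\noindent\textbf{Benign overfitting with feature learning.}
The analyses cited in the introduction have been extended to XOR data \citep{meng2024,xu2024}, the hinge loss \citep{george2023}, and leaky ReLU networks with $d=\Omega(n)$ \citep{karhadkar2024}. \citet{kornowski2023} studied margin maximization for a constant target. These works concern two-layer networks and specific target functions.

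\medskip\noindent\textbf{Early stopping and path length.}
Early stopping is provably robust to label noise \citep{li2020}. \citet{urbani2025} predict that longer training can undo feature learning when $n$ is proportional to $d$, a regime we exclude. \citet{boncoraglio2026} study when stopping helps kernel gradient flow. The potential ``residual norm plus a multiple of the distance traveled'' is due to \citet{oymak2019}, and \citet{liu2022} derive generalization bounds from path length. Our contribution is to show that, for deep ReLU networks, the multiple in this potential matches the one in the test loss bound.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The symbols $\|\cdot\|_n$ and $\|\cdot\|_{\mathcal D}$ denote root mean squares over the sample and over $\mathcal D$. We let $n\to\infty$ with the depth $L\ge2$ fixed. Constants may depend on $L$, and $\tO$ hides a fixed power of $\log n$. We write $a\ll b$ if $(\log n)^Ca/b\to0$ for every $C$, and call $a$ \emph{negligible} if $|a|\ll1$. An event holds \emph{with overwhelming probability} (w.o.p.) if its failure probability is $O(n^{-C})$ for every $C$.

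\medskip\noindent\textbf{Deep CNNs.}
Let $W\in\R^{m\times d}$ and $\phi=(W_2,\dots,W_{L-1},a)$, with $W_\ell\in\R^{m\times m}$ and $a\in\R^m$. With $\sigma(t)=\max\{t,0\}$ and $\theta=(W,\phi)$, set
\[
g_\phi(h)=a^\top\sigma\big(W_{L-1}\cdots\sigma(W_2\,\sigma(h))\big),\qquad
N_\theta(x)=g_\phi(Wx^{(1)})+g_\phi(Wx^{(2)}).
\]
For $L=2$ this means $g_\phi(h)=a^\top\sigma(h)$. The initialization $\theta_0=(W_0,\phi_0)$ has independent centered Gaussian entries, of variance $\sigma_0^2$ in $W_0$ and $2/m$ in $\phi_0$. The predictor is $f_\theta=N_\theta-\chi N_{\theta_0}$. The choice $\chi=0$ is the plain network, and $\chi=1$ subtracts the initial output.

\medskip\noindent\textbf{Training algorithm.}
A \emph{generalized gradient} of $(h,\phi)\mapsto g_\phi(h)$ is a convex combination of outputs of backpropagation, where each ReLU at zero may have derivative $0$ or $1$. Let $r_i=y_i-f_\theta(x_i)$. A \emph{gradient flow} is an absolutely continuous curve with $\dot\theta=\frac1n\sum_ir_i\nabla f_\theta(x_i)$ almost everywhere, with one generalized gradient chosen for each distinct patch. In particular,
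\begin{equation}\label{eq:W}
\dot W=\frac1n\sum_ir_i\big(b_i^z z_i^\top+b_i\xi_i^\top\big),
\end{equation}
where $b_i^z$ and $b_i$ are generalized gradients in $h$ at $Wz_i$ and $W\xi_i$. Such curves exist, and they include all Clarke flows and all small-step limits of gradient descent. Our results hold for every such curve.

We use the chain rule of \citet{bolte2021}: along an absolutely continuous curve, at almost every time, the derivative of $g$ is the inner product of the velocity with any generalized gradient. Together with Cauchy--Schwarz it gives
\begin{equation}\label{eq:energy}
\tfrac{d}{dt}L_S(\theta_t)=-2|\dot\theta_t|^2,\qquad |\theta_T-\theta_0|^2\le T\,L_S(\theta_0)/2 .
\end{equation}

\section{Main Results}

Put $q=m+k$, $\nu=\min\{n/d,d/n\}$ and $\omega=\sigma_0\sigma_p\sqrt{md}$. Thus $\omega$ is the typical size of $|W_0\xi|$.

\begin{condition}\label{cond}
The numbers $d,\sigma_p^{\pm1},\sigma_0^{\pm1},\mu^{\pm1}$ are at most polynomial in $n$, and:
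\begin{enumerate}
\item The dimension and sample size are separated: $\nu\ll1$.
\item The width satisfies $m\gg1+(n/d)^4$ and $mq\,(1+H+nq/d)\ll n$.
\item The initialization satisfies $1+\sqrt H+\sqrt{n\nu}\ll\omega\le\sigma_p\sqrt{d/n}$. If $\chi=0$, also $\omega\ll\sqrt m$.
\end{enumerate}
\end{condition}

The first item excludes the interpolation threshold of linear models. The second makes the network narrower than the sample size. In the third, the upper bound says $\sigma_0\le(mn)^{-1/2}$, and the lower bound ensures that memorization changes few activation patterns on the \emph{noise} patches. The initial response to the \emph{signal}, of size $\sigma_0\mu\sqrt m$, may vanish or diverge.

For fixed $k$, two admissible choices are
\begin{align*}
&\chi=0,\quad d=n^2,\quad \sigma_p=1,\quad m=n^{1/4},\quad H=\omega=n^{1/10};\\
&\chi=1,\quad n=d^{1.05},\quad \sigma_p=d,\quad m=d^{1/4},\quad H=d^{1/10},\quad \omega=d^{0.51}.
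\end{align*}
Every exponent $n=d^\alpha$ with $\alpha\in(0,13/12)\setminus\{1\}$ is possible. Small values of $d$ require large $\sigma_p$, which by rescaling the inputs amounts to a larger learning rate in the first layer.

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond}, w.o.p.\ every gradient flow converges to a limit $\theta_\infty$, and the following hold.
\begin{enumerate}
\item $L_S(\theta_t)\le2\exp(-t/(2\Tm))$ for all $t$. In particular, $\theta_\infty$ interpolates.
\item For all finite $T\ge0$ and all $t\in[T,\infty]$,
\[
\sqrt{\LD(\theta_t)}\le\min\Big\{\sqrt{L_S(\theta_T)},\sqrt{\LD(\theta_T)}\Big\}+2\sqrt{T/\Tm}+o(1).
\]
\item If $H\to0$, then $\LD(\theta_t)\ge\Var(y)-o(1)$ for all $t\in[0,\infty]$.
\end{enumerate}
The $o(1)$ terms are uniform in $T$, $t$, the flow, and the law of $(z,y)$.
\end{theorem}

\begin{remark}
The time $T$ may be chosen by an oracle that knows $\mathcal D$. The bound through $L_S(\theta_T)$ is observable: an early \emph{training} loss certifies the final \emph{test} loss.
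\end{remark}

The next theorem verifies that early stopping succeeds in two settings. Let $f^*(z)=\E[y\mid z]$, and let $L^*=\E(y-f^*(z))^2$ be the Bayes loss.

\begin{theorem}\label{thm:bayes}
Assume Condition~\ref{cond}, $H\gg1$ and $\mu\gg\sigma_p$. Let $k$ and the law of $(z/\mu,y)$ on $\R^k\times[-1,1]$ be fixed. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $L\ge3$, $|z|=\mu$ almost surely, and $\sigma_0\mu\sqrt m\gg1$.
\item[(b)] $L\ge2$, $z\in\{\pm\mu e_1,\dots,\pm\mu e_k\}$ for orthonormal $e_j$, and $\sigma_0\mu\sqrt m\ll1$.
\end{enumerate}
Then $\LD(\theta_\infty)\to L^*$ in probability. In case (b), for each atom $z$ with $f^*(z)\ne0$, the norm $|Wz|$ grows from $o(1)$ to $\Omega(1)$ during training.
\end{theorem}

For $y\in\{\pm1\}$, the excess classification error is at most $\sqrt{\LD-L^*}$, so it also vanishes. The first parameter choice above fits (b) and the second fits (a). Case (b) is compatible with Condition~\ref{cond} only when $n\ll d$.

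\begin{theorem}\label{thm:other}
Let the input be $x=z+\xi$.
\begin{enumerate}
\item Under Condition~\ref{cond} with $n<d$, Parts 1 and 2 of Theorem~\ref{thm:main} hold for the fully connected network $N_\theta(x)=g_\phi(Wx)$.
\item Let $f_\theta(x)=\la w,x\ra+g_\phi(Wx)$, with arbitrary widths and all of $\theta=(w,W,\phi)$ trained. In place of Condition~\ref{cond}, assume that $k\le n$ and that $n/d$, $\SNR$ and $\Tm$ tend to zero. Take any initialization with $w=0$, $|\theta_0|^2\le\Tm$ and $L_S(\theta_0)\le2$. With probability tending to one, every gradient flow converges to an interpolator, and for all $T\le t\le\infty$,
\[
\|y-\bar f_{\theta_t}\|_{\mathcal D}\le\sqrt{L_S(\theta_T)}+\sqrt{T/\Tm}+o(1),
\]
where $\bar f$ is $f$ clipped to $[-1,1]$.
\end{enumerate}
\end{theorem}

In Part 2 the initialization can be arbitrarily small, and no layer is linearized.

\medskip\noindent\textbf{Comparison with prior works.}
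\citet{kou2023} require two layers, two opposite signals, a small flipping rate and $d=\widetilde\Omega(n^2)$. Theorem~\ref{thm:main} needs none of these. Unlike the NTK results for general targets, it does not linearize the response to the signal. To our knowledge, no earlier theorem combines arbitrary depth, an arbitrary signal law and feature learning.

Our results do not contain those of \citet{kou2023}. They use the logistic loss and work at small $H$, where the sign of the output can be correct although its size is tiny. Part 3 concerns the square loss only. Also, in Theorem~\ref{thm:main} the upper layers are trained but move by $o(1)$, so the first layer drives feature learning.

\section{Overview of Proof Techniques}

\subsection{Key Technique 1: One Constant for Optimization and Generalization}

We write the network as a simple part, a spiky part and a small error. The simple part is fully nonlinear but has $o(n)$ parameters. The spiky part is linear in the remaining parameters and is nearly zero on test points. Its features on the training set have Gram matrix close to $n\kappa I$, for a number $\kappa\in[1/(2\Tm),1/\Tm]$.

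The smallest eigenvalue of this matrix controls the speed of memorization. The largest controls how much a given displacement can memorize. Since the two agree asymptotically, the same $\kappa$ appears in both bounds below. The closed set $\cU$, defined in Appendix~\ref{app:dec}, lies in the ball of radius $R=2/\sqrt\kappa$ around $\theta_0$.

\begin{proposition}\label{prop:two}
Under Condition~\ref{cond} there is $\eta=o(1)$ such that w.o.p.\ $L_S(\theta_0)\le2$ and, for all $\theta\in\cU$:
\begin{enumerate}
\item[(i)] every admissible velocity at $\theta$ satisfies $|\dot\theta|\ge(1-\eta)\sqrt{\kappa L_S(\theta)}$;
\item[(ii)] if $L_S(\theta)\le2$, then $\big|\sqrt{\LD(\theta)}-\sqrt{L_S(\theta)}\big|\le\sqrt\kappa\,|\theta-\theta_0|+\eta$.
\end{enumerate}
\end{proposition}

\subsection{Key Technique 2: A Monotone Bound on the Test Loss}

While the flow is in $\cU$, \eqref{eq:energy} and (i) give
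\begin{equation}\label{eq:pl}
\frac d{dt}\sqrt{L_S}=-\frac{|\dot\theta|^2}{\sqrt{L_S}}\le-(1-\eta)\sqrt\kappa\,|\dot\theta|\le-(1-\eta)^2\kappa\sqrt{L_S}.
\end{equation}
(If $L_S$ reaches zero, the flow stops.) Hence
\[
\Phi(t)=\sqrt{L_S(\theta_t)}+(1-\eta)\sqrt\kappa\,|\theta_t-\theta_0|
\]
is nonincreasing. By (ii), $\Phi$ bounds $\sqrt{\LD}$ up to $o(1)$. Thus any further growth of the bound on the generalization gap is offset by a fall in the root training loss. The signal dynamics enter only through $|\dot\theta|$, and a larger speed only helps in \eqref{eq:pl}. If the constants in (i) and (ii) differed by a fixed factor, the argument would lose that factor and could not give consistency.

\subsection{Key Technique 3: Per-sample Feedback}

It remains to show that no single noise patch moves too far. The bound $|(W-W_0)\xi_i|=O(\sqrt n)$, which follows from the radius $R$, would force an initialization too large for Theorem~\ref{thm:bayes}(b). We use instead that the amount memorized on a sample reduces that sample's own residual.

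\begin{proposition}\label{prop:stay}
Under Condition~\ref{cond}, w.o.p.\ every gradient flow stays in $\cU$ for all time.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 1 and 2]
By Proposition~\ref{prop:stay}, \eqref{eq:pl} holds for almost all $t$. It gives $L_S(\theta_t)\le2e^{-\kappa t}$ and finite path length, so $\theta_\infty\in\cU$ exists. For $T\le t\le\infty$,
\begin{align*}
\sqrt{\LD(\theta_t)}\le\Phi(t)+o(1)&\le\sqrt{L_S(\theta_T)}+\sqrt\kappa\,|\theta_T-\theta_0|+o(1)\\
&\le\sqrt{\LD(\theta_T)}+2\sqrt\kappa\,|\theta_T-\theta_0|+o(1).
\end{align*}
The first and last steps use (ii), and the middle step uses $\Phi(t)\le\Phi(T)$. Finally, $\sqrt\kappa\,|\theta_T-\theta_0|\le\sqrt{T/\Tm}$ by \eqref{eq:energy}.
\end{proof}

\section{Conclusion and Future Work}

For deep ReLU networks on signal-noise data, interpolation preserves what early training achieves, whatever the law of the signal. Any guarantee for the early stage under Condition~\ref{cond} therefore becomes a benign overfitting theorem. We have not proved that the early stage succeeds for every law from small initialization, nor a sample complexity separation from kernel methods. The logistic loss, larger ratios $n/d$, and large movement of the upper layers without a skip connection also remain open.

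\appendix

\section{Preliminary Lemmas}

We treat separately \emph{Case I}, $n<d$, and \emph{Case II}, $n>d$. Put $s=\sqrt{n/d}$. For large $n$, Condition~\ref{cond} gives
\begin{equation}\label{eq:cons}
mq^2\ll d,\qquad \SNR\ll1,\qquad s^2q\le n\nu,\qquad\text{and in Case II,}\quad m^{-1/2}\le\nu^2,\quad \omega\ge s^7.
\end{equation}
Indeed, in Case II we have $s^2q\le mq\le d=n\nu$ and $\omega\ge\sqrt d\ge m^{3/2}\ge s^{12}$.

We take union bounds over polynomially many events without comment. If an event involving $\theta_0$ and a test point holds w.o.p., then by Markov's inequality it holds w.o.p.\ over the test point, w.o.p.\ over $\theta_0$. All network outputs below are at most $\mathrm{poly}(n)(1+|\xi|)$, so exceptional test points contribute negligibly to $\|\cdot\|_{\mathcal D}$.

Let $P$ be the projection onto the orthogonal complement of the sum of $V$ and the row space of $W_0$. Then $Pz=0$, $W_0P=0$ and $\operatorname{rank}(I-P)\le q$. Given $\theta_0$, the vector $P\xi$ is independent of $(z,y,(I-P)\xi)$. Let $\Xi$ be the matrix with rows $\xi_i^\top$.

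\begin{lemma}\label{lem:noise}
W.o.p., $\|\Xi\|=O(\sigma_p(\sqrt n+\sqrt d))$, and for all $i\ne j$,
\[
|\xi_i|^2,\ |P\xi_i|^2=(1+o(1))\sigma_p^2d,\qquad |(I-P)\xi_i|=\tO(\sigma_p\sqrt q),\qquad |\la P\xi_i,P\xi_j\ra|=\tO(\sigma_p^2\sqrt d).
\]
Moreover, simultaneously for all $\eps\in\R^n$,
\begin{equation}\label{eq:weighted}
\|\diag(\eps)\Xi\|^2\le\tO(\sigma_p^2)\big(d\max_i\eps_i^2+|\eps|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The first claims are standard Gaussian tail bounds. The singular values of an $N\times M$ standard Gaussian matrix, $N\ge M$, lie within $\sqrt M+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. A union bound with $t=\sqrt{|I|}\log n$ gives $\|\Xi_I\|^2\le\tO(\sigma_p^2)(d+|I|)$ for every set $I$ of rows. Now use
$\Xi^\top\diag(\eps)^2\Xi=\int_0^{\max\eps_i^2}\Xi_{I_t}^\top\Xi_{I_t}\,dt$, where $I_t=\{i:\eps_i^2>t\}$.
\end{proof}

For $x\in\R^d\setminus\{0\}$ let $b(x)=\nabla g_{\phi_0}(W_0x)$, the gradient in $h$. Define
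\[
K_0(\rho)=\frac12+\frac{\arcsin\rho}\pi,\qquad K_1(\rho)=\frac1\pi+\int_0^\rho K_0,\qquad \psi(\rho)=\prod_{j=0}^{L-2}K_0(K_1^{\circ j}(\rho)).
\]
Then $\psi(1)=1$ and $0<\psi(0)\le1/2$. The next lemma follows the arguments of \citet{arora2019} and \citet{als2019}. We prove the form that we need.

\begin{lemma}\label{lem:net}
W.o.p., whenever $|\phi-\phi_0|\le1$, the generalized gradients of $g_\phi(h)$ have norm $O(1)$ in $h$ and $O(|h|)$ in $\phi$. Fix nonzero $x,x'$ with cosine $\rho$, and put $h=W_0x$. Then w.o.p.:
\begin{enumerate}
\item[(a)] $|h|=(1+o(1))\sigma_0|x|\sqrt m$ and $|g_{\phi_0}(h)|=\tO(|h|/\sqrt m)$.
\item[(b)] $\la b(x),b(x')\ra=\psi(\rho)+\tO(m^{-1/4})$. The error is $\tO(m^{-1/2})$ if $x=x'$ or $|\rho|\le1/2$.
\item[(c)] For all $\delta\ge0$, $|u|\le\delta|h|$ and $|\phi-\phi_0|\le\min\{\delta,1\}$, every generalized gradient of $g_\phi$ at $h+u$ is within $\tO(\delta^{1/3}+m^{-1/2})$ of $b(x)$.
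\end{enumerate}
\end{lemma}

\begin{proof}
W.o.p.\ the initial weights satisfy $\|W_\ell\|,|a|=O(1)$, which gives the first claim. Let $h_1=h,h_2,\dots,h_{L-1}$ be the initial preactivations, and let $D_\ell$ be the diagonal matrices of their activation patterns. Put $p_{L-1}=a$, $b^{(\ell)}=D_\ell p_\ell$ and $p_\ell=W_{\ell+1}^\top b^{(\ell+1)}$, so that $b(x)=b^{(1)}$. Primes refer to $x'$.

Given the earlier layers, $h_\ell$ has independent centered Gaussian coordinates. By induction their standard deviation is $\Theta(|h|/\sqrt m)$. We repeatedly use the following fact.
\begin{itemize}
\item[($*$)] If $w$ is independent of $a$, then $|\la a,w\ra|=\tO(|w|/\sqrt m)$ w.o.p.
\end{itemize}
This fact and Gaussian concentration give (a).

(b) Let $\rho_\ell$ be the cosine of $\sigma(h_\ell)$ and $\sigma(h'_\ell)$, with $\rho_0=\rho$. Bernstein's inequality gives
\[
\rho_\ell=K_1(\rho_{\ell-1})+\tO(m^{-1/2}),\qquad \tfrac2m\operatorname{tr}(D_\ell D'_\ell)=K_0(\rho_{\ell-1})+\tO(m^{-1/2}).
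\]
Let $Q$ project onto the span of $\sigma(h_\ell)$ and $\sigma(h_\ell')$. Let $W''$ be an independent copy of $W_{\ell+1}$, and put $\widetilde W=W_{\ell+1}(I-Q)+W''Q$. This Gaussian matrix is independent of $D_\ell$, $D'_\ell$, $b^{(\ell+1)}$ and $b'^{(\ell+1)}$. The vector
$p_\ell-\widetilde W^\top b^{(\ell+1)}=Q(W_{\ell+1}-W'')^\top b^{(\ell+1)}$
has at most two coordinates in an orthonormal basis of the range of $Q$, and each is $\tO(m^{-1/2})$ by ($*$). The same holds for $x'$. Bernstein's inequality over $\widetilde W$ now gives
\[
\la b^{(\ell)},b'^{(\ell)}\ra=\tfrac2m\operatorname{tr}(D_\ell D_\ell')\,\la b^{(\ell+1)},b'^{(\ell+1)}\ra+\tO(m^{-1/2}).
\]
For $\ell=L-1$ this holds with the last inner product replaced by $1$. Finally, $K_1$ is $1$-Lipschitz, and $K_0$ is $\frac12$-H\"older and is Lipschitz away from $\pm1$. If $x=x'$, then $\rho_\ell=1$ exactly.

(c) The claim is trivial for $\delta>1$. Otherwise rescale so that $|h|=\sqrt m$. Chernoff's bound at dyadic thresholds shows that, for all $t$, at most $\tO(mt+1)$ coordinates of $h_\ell$ have absolute value at most $t$. The perturbation moves $h_\ell$ by $O(\delta\sqrt m)$. Hence at most $\tO(mt+1+m\delta^2/t^2)$ coordinates change sign or become zero, and we take $t=\delta^{2/3}$. Each coordinate of $p_\ell$ is $\tO(m^{-1/2})$ by ($*$). Writing $\Delta$ for the change under the perturbation,
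\[
|\Delta b^{(\ell)}|\le\tO(\delta^{1/3}+m^{-1/2})+|\Delta p_\ell|,\qquad |\Delta p_\ell|=O\big(\delta+|\Delta b^{(\ell+1)}|\big),\qquad |\Delta p_{L-1}|\le\delta.
\]
Downward induction and convexity finish the proof.
\end{proof}

When $n>d$, the common direction of the vectors $b(\xi_i)$ creates large eigenvalues, and we must separate it. Define
\[
\text{Case I: }\ v=0,\ \ \gamma=1;\qquad\text{Case II: }\ v=\E[b(\xi)\mid\theta_0],\ \ \gamma=1-\psi(0).
\]
Let $\Pi$ project onto $v^\perp$. Put $c(\xi)=\Pi b(\xi)$ and $c_i=c(\xi_i)$, and let $C$ have rows $c_i^\top$. Note that $c(\xi)$ depends on $\xi$ only through $(I-P)\xi$. Set $\kappa=\gamma/\Tm$ and $R=2/\sqrt\kappa$. Then
\begin{equation}\label{eq:R}
R\sigma_p=O(s),\qquad R\mu=O(\sqrt H),\qquad R\omega=O(1),\qquad R\ll1 .
\end{equation}

\begin{lemma}\label{lem:gram}
W.o.p., $|b(\xi)-v-c(\xi)|$ and $|c(\xi)|^2-\gamma$ are $\tO(m^{-1/2})$, and $\|C\|^2=\tO(d\nu)$. In Case II, $|v|=\Theta(1)$ and $\|\E[cc^\top\mid\theta_0]\|=\tO(\nu^2)$. The matrix $\Gamma_{ij}=\la c_i,c_j\ra\la P\xi_i,P\xi_j\ra$ satisfies
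\[
\|\Gamma-n\kappa I\|=o(n\kappa).
\]
\end{lemma}

\begin{proof}
In Case I the first sentence follows from Lemma~\ref{lem:net}(b) and $\|C\|^2=O(n)$.

In Case II, independent $\xi,\xi'$ have cosine $\tO(d^{-1/2})$, so $\la b(\xi),b(\xi')\ra=\psi(0)+\tO(m^{-1/2})$. Averaging over $\xi'$, and then over $\xi$, gives the same estimate for $\la b(\xi),v\ra$ and $|v|^2$. This proves the claims on $b(\xi)$, $|c(\xi)|$ and $|v|$. It also gives $\la c(\xi),c(\xi')\ra=\tO(m^{-1/2})=\tO(\nu^2)$. Therefore
$\|CC^\top\|=\tO(1+nm^{-1/2})=\tO(d\nu)$ and
$\|\E cc^\top\|\le(\E\la c(\xi),c(\xi')\ra^2)^{1/2}=\tO(\nu^2)$.

For $\Gamma$, let $E_j$ be the diagonal matrix of the $j$th coordinates of $P\xi_1,\dots,P\xi_n$ in an orthonormal basis of the range of $P$. Then $\Gamma=\sum_jE_jCC^\top E_j$. Condition on $\theta_0$, $C$ and the absolute values of these coordinates. The summands are then independent and positive semidefinite, with norm at most $M=\tO(\sigma_p^2d\nu)$. Their sum has mean $\diag(|c_i|^2|P\xi_i|^2)$, whose entries are $(1+o(1))n\kappa$. By the matrix Chernoff bound \citep{tropp2012}, for $\delta\le1$ the spectrum of $\Gamma$ lies in $(1\pm\delta)(1+o(1))n\kappa$, except with probability $2n\exp(-\Omega(\delta^2n\kappa/M))$. Take $\delta=\nu^{1/4}$.
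\end{proof}

\section{Analysis of the Simple-plus-spiky Decomposition}\label{app:dec}

For $|\theta-\theta_0|\le R$ define
\[
A=WP=(W-W_0)P,\qquad \beta=A^\top v,\qquad F_\theta=f_{(W(I-P),\phi)},\qquad G_\theta(x)=F_\theta(x)+\la\beta,\xi\ra .
\]
The function $F_\theta$ does not depend on $P\xi$, and it contains the entire response to the signal. Define $e_\theta$ by
\begin{equation}\label{eq:dec}
f_\theta(x)=G_\theta(x)+c(\xi)^\top A\xi+e_\theta(x).
\end{equation}
The three terms are the simple part, the spiky part and the error. Put
\[
u_\theta(\xi)=|(W-W_0)(I-P)\xi|+|A\xi|,\qquad
\eps_\theta(\xi)=\Lambda\Big[\Big(\frac{1+u_\theta(\xi)}\omega\Big)^{1/3}+m^{-1/2}\Big],
\]
where $\Lambda$ is a sufficiently large power of $\log n$. By Lemmas~\ref{lem:net}(c) and~\ref{lem:gram} and $R=O(1/\omega)$, the following holds w.o.p.\ for a given $\xi$ and all such $\theta$. Every generalized gradient $\tilde b$ of $g_\phi$ on the segment from $W(I-P)\xi$ to $W\xi$ satisfies
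\begin{equation}\label{eq:stable}
|\tilde b-v-c(\xi)|\le\eps_\theta(\xi),\qquad\text{and hence}\qquad |e_\theta(x)|\le\eps_\theta(\xi)\,|A\xi| .
\end{equation}
The second bound follows by integrating along the segment.

Let $U_0=1+\sqrt H+\sqrt{n\nu}$ and $U=\sqrt{U_0\omega}$, so that $U_0\ll U\ll\omega$. Define
\[
\cU=\big\{\theta:\ |\theta-\theta_0|\le R,\ \ \max_iu_\theta(\xi_i)\le U\big\}.
\]
Write $\eps_i=\eps_\theta(\xi_i)$. The next three lemmas hold w.o.p., uniformly in $\theta$.

\subsection{Training Points}

\begin{lemma}\label{lem:train}
For $\theta\in\cU$ we have $\max_i\eps_i\ll1$ and $|\eps|^2=\tO(d\nu)$. Moreover,
\[
\|f_\theta-G_\theta\|_n\le(1+o(1))\sqrt\kappa\,|A|,\qquad |\dot\theta|\ge(1-o(1))\sqrt\kappa\,\|r\|_n .
\]
\end{lemma}

\begin{proof}
The first claim follows from $U\ll\omega$ and $m\gg1$. In Case I it gives $|\eps|^2\le n=d\nu$. In Case II, $\|u_\theta\|_n\le2R\|\Xi\|/\sqrt n=O(s)$. Jensen's inequality and \eqref{eq:cons} then give
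\[
|\eps|^2=n\,\tO\big((s/\omega)^{2/3}+1/m\big)=\tO(n\nu^2)=\tO(d\nu).
\]
In both cases \eqref{eq:weighted} yields $\|\diag(\eps)\Xi\|=o(\sqrt{n\kappa})$.

The matrices $c_i(P\xi_i)^\top$ have Gram matrix $\Gamma$. So the spiky part has empirical norm at most $(1+o(1))\sqrt\kappa|A|$. By \eqref{eq:stable}, $\|e_\theta\|_n\le n^{-1/2}\|\diag(\eps)\Xi\|\,|A|=o(\sqrt\kappa)|A|$. This proves the first displayed bound.

By \eqref{eq:W} and $Pz_i=0$,
\[
\Pi\dot WP=\frac1n\sum_ir_ic_i(P\xi_i)^\top+\frac1n\sum_ir_i(\Pi b_i-c_i)(P\xi_i)^\top .
\]
The first sum has norm $n^{-1}\sqrt{r^\top\Gamma r}=(1+o(1))\sqrt\kappa\|r\|_n$. By \eqref{eq:stable}, $\Pi b_i-c_i=\eps_iw_i$ with $|w_i|\le1$. The second sum is thus $n^{-1}$ times the matrix with columns $r_iw_i$, multiplied by $\diag(\eps)\Xi P$. Its norm is at most $n^{-1}|r|\,\|\diag(\eps)\Xi\|=o(\sqrt\kappa)\|r\|_n$.
\end{proof}

\subsection{Test Points}

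\begin{lemma}\label{lem:test}
If $|\theta-\theta_0|\le R$, then $\|f_\theta-G_\theta\|_{\mathcal D}=o(1)$.
\end{lemma}

\begin{proof}
In Case I, $|f_\theta-G_\theta|=O(|A\xi|)$, and this has $\|\cdot\|_{\mathcal D}$ norm $O(\sigma_pR)=O(\sqrt\nu)$. In Case II, independence of $c(\xi)$ and $P\xi$ gives
\[
\E(c(\xi)^\top A\xi)^2=\sigma_p^2\,\E|A^\top c(\xi)|^2\le\sigma_p^2R^2\,\|\E cc^\top\|=\tO(\nu).
\]
For each $\theta$, Gaussian concentration gives $u_\theta(\xi)=\tO(s)$ w.o.p.\ over $\xi$, with a failure bound independent of $\theta$. Then $\eps_\theta(\xi)=\tO(\nu)$ by \eqref{eq:cons}, and $|e_\theta(x)|=\tO(s\nu)=\tO(\sqrt\nu)$.
\end{proof}

\begin{lemma}\label{lem:uc}
If $|\theta-\theta_0|\le R$, then $\max_i|y_i-F_\theta(x_i)|=\tO(U_0)$ and
\[
\|y-G_\theta\|_n=(1+o(1))\|y-G_\theta\|_{\mathcal D}+o(1),\qquad
\|y-G_\theta\|_{\mathcal D}^2=\|y-F_\theta\|_{\mathcal D}^2+\sigma_p^2|\beta|^2 .
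\]
\end{lemma}

\begin{proof}
Condition on $\theta_0$. Call $x$ good if $|W_0z|,|W_0\xi|\le2\omega$, $|(I-P)\xi|\le\sigma_p\sqrt q\log^2n$ and $|f_{\theta_0}(x)|\le1$. An input is good w.o.p., by Lemma~\ref{lem:net}(a) and Condition~\ref{cond}. On good inputs, $F_\theta(x)$ is $\tO(\mu+\sigma_p\sqrt q+\omega)$-Lipschitz in $(W(I-P),\phi)$. By \eqref{eq:R},
\[
|y-F_\theta(x)|\le B=\tO(1+\sqrt H+s\sqrt q),
\]
and $B=\tO(U_0)$ by \eqref{eq:cons}.

The parameter $(W(I-P),\phi)$ ranges over a ball of dimension $O(mq)$. Take a net of sufficiently small inverse polynomial mesh, of size $\exp(O(mq\log n))$, and put $t=mq\log^2n$. For a fixed function $w$ bounded by $B$, Bernstein's inequality applied to $w^2$ gives
$\big|\|w\|_n-\|w\|_{\mathcal D}\big|=O(B\sqrt{t/n})$
with probability at least $1-2e^{-t}$. Apply this on the net to $y-F_\theta$ times the indicator of good inputs. Condition~\ref{cond} gives $B^2t\ll n$. Hence $\|y-F_\theta\|_n=\|y-F_\theta\|_{\mathcal D}+o(1)$ uniformly. This settles Case I, where $\beta=0$.

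In Case II, the population identity follows from independence of $P\xi$, since $\beta=P\beta$. At each net point the vector $w=(y_i-F_\theta(x_i))_i$ is independent of $\Xi P$. A union bound gives $|P\Xi^\top w|=O(\sigma_p|w|\sqrt{d+t})$ on the net. Since $d+t\ll n$, we obtain for all $\beta$ in the range of $P$ that
\[
\tfrac1n|\la w,\Xi\beta\ra|=o(1)\,\|w\|_n\sigma_p|\beta|,\qquad \tfrac1n|\Xi\beta|^2=(1+o(1))\sigma_p^2|\beta|^2 .
\]
Expand $\|w-\Xi\beta\|_n^2$, and pass from the net to the ball by Lipschitz continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
If $\chi=1$, then $f_{\theta_0}=0$. If $\chi=0$, then $\max_i|f_{\theta_0}(x_i)|=\tO(\omega/\sqrt m)\ll1$. So $L_S(\theta_0)\le2$. Part (i) is in Lemma~\ref{lem:train}. The same lemma shows that $\sqrt{L_S}$ and $\|y-G_\theta\|_n$ differ by at most $\sqrt\kappa|\theta-\theta_0|+o(1)$. In particular $\|y-G_\theta\|_n=O(1)$ when $L_S\le2$. Lemmas~\ref{lem:test} and~\ref{lem:uc} then give $\|y-G_\theta\|_n=\sqrt{\LD}+o(1)$, which proves (ii).
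\end{proof}

\section{Per-sample Control of Memorization}

\begin{proof}[Proof of Proposition~\ref{prop:stay}]
Suppose that the exit time $t_*$ from $\cU$ is finite. On $[0,t_*]$, \eqref{eq:pl} gives
\begin{equation}\label{eq:decay}
\|r\|_n\le\sqrt2\,e^{-\kappa t/2},\qquad |\theta_t-\theta_0|\le\frac{\sqrt2}{(1-\eta)\sqrt\kappa}<R .
\end{equation}
It suffices to prove $u_\theta(\xi_i)=\tO(U_0)$ on this interval for each $i$. Since $U_0\ll U$, neither constraint defining $\cU$ is then tight at $t_*$, a contradiction. Fix $i$ and put $J=\max_{t\le t_*}|r_i|$.

\emph{Step 1: the simple part.} We have $\|y-G_\theta\|_n=O(1)$, so Lemma~\ref{lem:uc} gives $\sigma_p|\beta|=O(1)$. In Case II it follows that $|\la\beta,\xi_i\ra|$ and $|(I-\Pi)A\xi_i|=|\la\beta,\xi_i\ra|/|v|$ are $O(\sqrt d)=O(U_0)$. In Case I both vanish. Also $|(W-W_0)(I-P)\xi_i|=\tO(s\sqrt q)$. Therefore
\begin{equation}\label{eq:simple}
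|(W-W_0)(I-P)\xi_i|+|(I-\Pi)A\xi_i|+|y_i-G_\theta(x_i)|=\tO(U_0).
\end{equation}

\emph{Step 2: the other samples.} Let $w=\Pi A\xi_i$. Then $w(0)=0$, and by \eqref{eq:W},
\begin{equation}\label{eq:w}
\dot w=\frac{|P\xi_i|^2}n\,r_i\,\Pi b_i+X,\qquad X=\frac1n\sum_{j\ne i}r_j\la P\xi_j,P\xi_i\ra\,\Pi b_j .
\end{equation}
The matrix with rows $(\Pi b_j)^\top$ has operator norm at most $\|C\|+|\eps|=\tO(\sqrt{d\nu})$. By Lemma~\ref{lem:noise},
\[
|X|\le\tO(\sqrt{d\nu})\cdot\tO(\sigma_p^2\sqrt d)\,\|r\|_n/\sqrt n=\tO(\kappa\sqrt{n\nu})\,\|r\|_n .
\]
So $\int_0^{t_*}|X|=\tO(U_0)$ by \eqref{eq:decay}. Since $|r_i|\le\min\{J,\sqrt{2n}\,e^{-\kappa t/2}\}$, we also have $\kappa\int_0^{t_*}|r_i|\le J\log n+4$. Integrating \eqref{eq:w} and using \eqref{eq:simple} gives
\begin{equation}\label{eq:uJ}
u_\theta(\xi_i)=\tO(J+U_0).
\end{equation}
Since $\eps_i\ll1$, \eqref{eq:stable} now gives $|e_\theta(x_i)|=o(J+U_0)$.

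\emph{Step 3: feedback.} Let $p=\la c_i,w\ra=c_i^\top A\xi_i$. By \eqref{eq:dec} and the preceding bounds,
\[
r_i=-p+\tO(U_0)+o(J).
\]
Also $\la c_i,\Pi b_i\ra=\gamma+o(1)$. So \eqref{eq:w} yields
\[
\dot p=(1+o(1))\kappa r_i+\la c_i,X\ra=-\kappa p+\kappa\big(\tO(U_0)+o(J)\big)+\la c_i,X\ra .
\]
Variation of constants, with $p(0)=0$, gives $|p|\le\tO(U_0)+o(J)$. Hence $J\le\tO(U_0)+o(J)$, so $J=\tO(U_0)$. Substituting in \eqref{eq:uJ} completes the proof.
\end{proof}

\section{Test Loss Analysis}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 3]
The predictor is $g_\phi(Wz)-\chi g_{\phi_0}(W_0z)$ plus a function of $\xi$. By Lemma~\ref{lem:net} and \eqref{eq:R}, w.o.p.\ over a test point,
\[
|g_\phi(Wz)-g_{\phi_0}(W_0z)|=O(R\mu+R\omega\,\SNR)=O(\sqrt H).
\]
If $\chi=0$, then $g_{\phi_0}(W_0z)$ is negligible. So when $H\to0$, the predictor is within $o(1)$ in $\|\cdot\|_{\mathcal D}$ of a variable independent of $y$. Any such variable has square loss at least $\Var(y)$.
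\end{proof}

\subsection{The Early Stage}

Assume the hypotheses of Theorem~\ref{thm:bayes}. Constants may now depend on the fixed law. Let $T=\tau_0/\mu^2$, where $\tau_0$ is a power of $\log n$ chosen below. Then $T/\Tm=\tau_0/H\to0$. By Theorem~\ref{thm:main}, it suffices to show that $L_S(\theta_T)\le L^*+o(1)$ in probability.

On $[0,T]$, \eqref{eq:energy} gives $|\theta-\theta_0|\le\sqrt{\tau_0}/\mu$. Condition~\ref{cond} gives $\mu\ge\sqrt H\omega\gg\omega$. Every matrix $M$ with $|M|=\tO(1/\mu)$ satisfies
\begin{equation}\label{eq:M}
\Big(\frac1n\sum_i|M\xi_i|^2\Big)^{1/2}\le\frac{\|\Xi\|\,|M|}{\sqrt n}=\tO\big(\sigma_p/\mu+H^{-1/2}\big)\ll1 .
\end{equation}
So the outputs on the noise patches have barely changed. Since $\|f_{\theta_0}\|_n$ is negligible,
\begin{equation}\label{eq:early}
\big\|f_\theta-\big(g_\phi(Wz)-g_{\phi_0}(W_0z)\big)\big\|_n\ll1\qquad\text{on }[0,T].
\end{equation}

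\begin{proof}[Proof of Theorem~\ref{thm:bayes}(a)]
We use a standard comparator argument, as in \citet{ji2020}. Let $K(\rho)=\rho\,\psi(\rho)$. The power series of $K_0$ and $K_1$ have nonnegative coefficients summing to one. The series of $K_0$ has a positive constant term and infinitely many positive terms, and $K_1$ has positive constant and linear terms. So all coefficients of $K_0\circ K_1$ are positive. For $L\ge3$, all coefficients of $K$ of degree at least one are therefore positive.

Suppose that a finite signed measure $\lambda$ on the unit sphere of $V$ annihilates every function $K(\la u,\cdot\ra)$. Expanding $\iint K\,d\lambda\,d\lambda=0$ shows that all its moments of positive degree vanish. Its mass also vanishes, since $|u|^2=1$ on the sphere. Thus $\lambda=0$, and these functions span a dense subspace of the continuous functions.

Given $\epsilon>0$, we may therefore fix a finite sum $f^\sharp(z)=\sum_j\alpha_jK(\la u_j,z/\mu\ra)$ with $\E(y-f^\sharp)^2\le L^*+\epsilon$. Set $M=\mu^{-1}\sum_j\alpha_jb(u_j)u_j^\top$. Then $|M|=O(1/\mu)$, and Lemma~\ref{lem:net}(b) gives $\la b(z_i),Mz_i\ra=f^\sharp(z_i)+o(1)$ for all $i$.

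Take $\tau_0=\log n$. On $[0,T]$ we have $|(W-W_0)z_i|\le\sqrt{\tau_0}\ll|W_0z_i|$. By Lemma~\ref{lem:net}(c), the generalized gradients of $g_\phi$ between $W_0z_i$ and $Wz_i$ differ negligibly from $b(z_i)$. Also $|\phi-\phi_0|\,|W_0z_i|\ll1$. With \eqref{eq:M} and \eqref{eq:early}, this shows that
\[
\la\nabla_Wf_\theta(x_i),\,W-W_0-M\ra=f_\theta(x_i)-f^\sharp(z_i)
\]
up to an error of empirical norm $o(1)$. Since $f_\theta-f^\sharp=(y-f^\sharp)-r$,
\[
\tfrac d{dt}|W-W_0-M|^2\le\|y-f^\sharp\|_n^2-\|r\|_n^2+o(1).
\]
Integrate over $[0,T]$ and use that $L_S$ is nonincreasing. This gives
\[
L_S(\theta_T)\le\|y-f^\sharp\|_n^2+|M|^2/T+o(1)\le L^*+\epsilon+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}(b)]
The flow now leaves every neighborhood in which the signal response can be linearized. We use monotonicity of a normalized output, in the spirit of \citet{lyu2020}.

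Fix an atom $z$ of probability $\pi_z>0$. Put $h=Wz$, $h_0=W_0z$, $Y=g_\phi(h)$ and $\ell=|\sigma(h)|$. By Lemma~\ref{lem:net}(b,c) and $R\ll1$, there is an inverse power $\delta$ of $\log n$ such that all generalized gradients at $h$ have norm at least $1/2$ when $|h-h_0|\le\delta|h_0|$. Take $\tau_0=\delta^{-3}$. Primes denote derivatives in $\tau=\mu^2t$, and $\iota$ denotes a negligible quantity.

\emph{Step 1: reduced equations.} Let $\varrho_z=\frac1n\sum_{i:z_i=z}r_i$. By \eqref{eq:early}, $|h_0|\ll1$, $|Y|=\tO(1)$ and Hoeffding's inequality,
\[
\varrho_z=\pi_z(f^*(z)-Y)+O(\iota).
\]
Let $b_z$ and $b_{-z}$ be the generalized gradients used at $h$ and $-h$. Since $|\la\xi_i,z\ra|=\tO(\sigma_p\mu)$, \eqref{eq:W} gives $h'=\varrho_zb_z-\varrho_{-z}b_{-z}+O(\iota)$.

The vector $b_z$ vanishes on the negative coordinates of $h$, and $b_{-z}$ vanishes on the positive ones. At almost every time, $h'$ vanishes on the zero coordinates. Let $b^+$ be the restriction of $b_z$ to the positive coordinates. It is itself a generalized gradient, and $Y=\la b^+,\sigma(h)\ra$ by homogeneity. The movement of $\phi$ contributes $O(|h||\phi'|)=\tO(\omega/\mu^2)\ll1$ to $Y'$. Hence
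\begin{equation}\label{eq:red}
Y'=\varrho_z|b^+|^2+O(\iota),\qquad \ell'=\varrho_zY/\ell+O(\iota)\ \text{ when }\ell>0,\qquad |Y|\le|b^+|\ell=O(\ell).
\end{equation}

\emph{Step 2: reaching the target.} Fix $\epsilon>0$. Whenever $|Y-f^*(z)|\ge\epsilon$, this distance has derivative at most $O(\iota)$. So once it is at most $\epsilon$, it stays below $2\epsilon$ until $\tau_0$. If $|f^*(z)|<\epsilon$, this applies from the start.

Otherwise assume $f^*(z)>0$; the negative case is the same with signs reversed. Until $Y$ reaches $f^*(z)-\epsilon$, we have $\varrho_z=\Omega(1)$. Since $|h'|=O(1)$, the bound $|b^+|\ge1/2$ holds up to a time $\tau_1=\Theta(\delta|h_0|)$. As $|Y(0)|=\tO(|h_0|/\sqrt m)$, we get $Y(\tau_1)=\Omega(\delta|h_0|)$ and $\ell(\tau_1)\le2|h_0|$. Thus $Y/\ell\ge2\lambda$ at $\tau_1$, for some $\lambda=\Theta(\delta)$.

While $Y/\ell\ge\lambda$, \eqref{eq:red} gives $Y'=\Omega(\lambda^2)$ and
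\[
(Y/\ell)'=\frac{\varrho_z(|b^+|^2-Y^2/\ell^2)+O(\iota)}\ell\ge-\frac{O(\iota)}Y .
\]
The total decrease of $Y/\ell$ is therefore at most $O(\iota\lambda^{-2}\log(1/Y(\tau_1)))$. This is negligible, because $Y(\tau_1)$ is at least inverse polynomial in $n$. So $Y/\ell\ge\lambda$ persists, and $Y$ reaches $f^*(z)-\epsilon$ by time $O(\delta^{-2})\le\tau_0$.

Applying this to the finitely many atoms and using \eqref{eq:early} gives $\sqrt{L_S(\theta_T)}\le\sqrt{L^*}+2\epsilon+o(1)$. The claim about $|Wz|$ follows from $|Y|=O(|h|)$.
\end{proof}

\section{Other Architectures}

\begin{proof}[Proof of Theorem~\ref{thm:other}, Part 1]
Only Case I occurs. Replace $b(\xi)$ by $b(z+\xi)$, and replace $\xi$ by $z+\xi$ in the first term of $u_\theta$. We have $P(z+\xi)=P\xi$, the vector $b(z+\xi)$ is independent of $P\xi$, and $|W_0(z+\xi)|=(1+o(1))\omega$. So \eqref{eq:stable} and the Case I proofs of Lemmas~\ref{lem:gram} and~\ref{lem:train}--\ref{lem:uc} are unchanged. The first term in \eqref{eq:simple} increases by at most $R\mu=O(U_0)$. Hence Propositions~\ref{prop:two} and~\ref{prop:stay} hold, and the conclusion follows as before.
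\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:other}, Part 2]
Let $P$ now project onto $V^\perp$, and put $\kappa=1/\Tm$. With probability tending to one, all eigenvalues of $\Xi P\Xi^\top$ are $(1+o(1))n\kappa$. Thus
$|\dot\theta|\ge|P\dot w|\ge(1-o(1))\sqrt{\kappa L_S}$
at every $\theta$. So \eqref{eq:pl} holds globally, the flow converges to an interpolator, and $|\theta_t|\le3\sqrt{\Tm}$.

Put $G_\theta(x)=\la(I-P)w,x\ra+g_\phi(Wx)$. Since $w$ starts at zero,
\[
\|f_\theta-G_\theta\|_n\le(1+o(1))\sqrt\kappa\,|\theta-\theta_0|,\qquad
\|f_\theta-G_\theta\|_{\mathcal D}=\sigma_p|Pw|\le3\sqrt{n/d}.
\]
On the ball $|\theta|\le3\sqrt{\Tm}$, the linear term of $G_\theta$ has Rademacher complexity $O(\SNR+\sqrt{k/d})$. By \citet[Theorem 1]{golowich2018}, depth-$L$ ReLU networks whose layers have Frobenius norm at most $M$ have empirical Rademacher complexity $O(\sqrt L\,M^L(\sum_i|x_i|^2)^{1/2}/n)$. Here the expectation of this bound is $O(\Tm^{(L-1)/2})$. Both complexities tend to zero.

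The clipped square loss is bounded and Lipschitz. By symmetrization and contraction, uniformly on the ball and with probability tending to one,
\[
\|y-\bar G_\theta\|_{\mathcal D}\le\|y-\bar G_\theta\|_n+o(1)\le\|y-G_\theta\|_n+o(1).
\]
Clipping is $1$-Lipschitz, so $\|y-\bar f_{\theta_t}\|_{\mathcal D}\le\Phi(t)+o(1)\le\Phi(T)+o(1)$. Finally, \eqref{eq:energy} gives $\Phi(T)\le\sqrt{L_S(\theta_T)}+\sqrt{T/\Tm}$.
\end{proof}

\end{document}
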